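# Partial Atomic Norms on a Bounded Number of Samples Can Require Semidefinite Dimension $n^{1-\varepsilon}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a spectrally sparse signal is observed at $m$ out of $n$ equispaced times, its atomic norm is computed by a semidefinite program of dimension about $n$. Since the data lie in $\mathbb C^m$, one may hope for a program whose dimension is governed by $m$ and $\log n$.

We show that no such reduction holds for all sampling patterns. For every $\varepsilon\in(0,1)$ and all large $n$, we construct a pattern of $\mathrm{poly}(1/\varepsilon)$ samples, a number *independent of $n$*, whose atomic norm has no semidefinite representation of dimension below $n^{1-\varepsilon}$. This remains true if a relative error $n^{-\varepsilon}$ is allowed. The construction also gives polytopes of *fixed dimension* with at most $n$ vertices and semidefinite extension complexity at least $n^{1-\varepsilon}$. In contrast, every pattern of three samples has an exact representation of dimension $O(\log n)$.

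## I. Introduction

### A. Background on partial atomic norms

Line spectral estimation recovers a few continuous frequencies from time samples. For a sampling pattern $\mathcal I\subseteq\{0,\dots,n-1\}$ of cardinality $m$, the atoms are
$$b(f,\phi)=\big(e^{\mathrm i(2\pi f\tau+\phi)}\big)_{\tau\in\mathcal I}.$$
Their convex hull $\mathbb B_{\mathcal I}$ is the unit ball of the *partial atomic norm*. This norm is computed by a Hermitian semidefinite program (SDP) of dimension $n+1$, which completes the missing samples [2], [3].

Ferreira Da Costa and Dai [1] asked whether the dimension can be brought down to the order of $m$, with poly-logarithmic time recovery as the goal. Reductions exist in related settings, such as the recovery of positive sources from suitable arrays [4]. Likewise, trigonometric cyclic polytopes of fixed dimension have representations that are logarithmic in their number of vertices [5].

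### B. Notations

We write $\mathbb S^r_+$ for the real positive semidefinite matrices of order $r$. Euclidean, Frobenius and Hilbert norms are denoted $|\cdot|$, and the operator norm is $\|\cdot\|$. All functions are Borel. Constants $C,c>0$ may change from line to line and depend only on parameters declared fixed. They never depend on the order of a matrix.

### C. Semidefinite representations

For a convex set $K$, let $\mathrm{sd}(K)$ be the least $r$ such that $K$ is an affine image of an affine slice of $\mathbb S^r_+$. This is its semidefinite extension complexity. Auxiliary variables and coefficients are unrestricted, and several blocks count by their total order. Passing from Hermitian to real matrices gives $\mathrm{sd}(\mathbb B_{\mathcal I})\le 2n+2$.

Lee, Raghavendra and Steurer [7] proved superpolynomial lower bounds for combinatorial polytopes, and exponential bounds were obtained recently [8]–[10]. The dimension of those polytopes grows with their number of vertices. For polytopes of fixed dimension with $n$ vertices, the best lower bounds we know of have order $n^{1/4}$ for SDPs [11] and $n^{1/2}$ for linear programs [12], [13]. Kwan, Sauermann and Zhao [13] reached $n^{1-o(1)}$ for linear programs, in dimension $n^{o(1)}$.

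## II. Dimension of partial atomic norms

### A. Problem statement

A representation of dimension $m+1$ is stated in [1, Theorem 2 and Remark 3] for every pattern containing $0$. That formula is incorrect. Take $\mathcal I=\{0,1,3\}$ and the atom $y=(1,1,1)$, whose norm is $1$. The program minimizes $(v_0+t)/2$ subject to $t\mathcal R\succeq yy^*$, where $\mathcal R$ has diagonal $v_0$ and a zero entry at the unobserved lag $2$. Its minimum is attained, and the value $1$ would force $v_0=t=1$ and $\mathcal R=yy^*$, which is impossible.

This example says nothing about other programs. We therefore study $\mathrm{sd}(\mathbb B_{\mathcal I})$ itself.

### B. Contributions

We consider two questions.

- For fixed $m$, is there always a representation of dimension poly-logarithmic in $n$, or at least $O(n^{0.99})$?
- Is logarithmic dimension possible for all patterns of some nontrivial cardinality?

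Section III answers the first negatively. For each $\varepsilon\in(0,1)$ and all large $n$, an explicit pattern of $O(\varepsilon^{-104})$ samples requires dimension $n^{1-\varepsilon}$. We have not optimized the exponent $104$. The result concerns representing the norm on these patterns, and makes no claim about random patterns or the recovery of particular signals. Section IV answers the second question positively for $m=3$. Section V gives applications.

The general plan, which turns a small factorization into a sum of squares of restricted functions, comes from [7]. The final contradiction by Taylor expansion is Scheiderer's idea [14]. The difficulty of distinguishing nearby values of a low-dimensional inner product was used in [17], and our frequency splitting is in the spirit of [18]. The exponent $1-\varepsilon$ comes from Lemmas 2 and 3. The first gains almost the full size of each block of variables, and the second forces almost all blocks to be used.

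## III. Main results

### A. Two known tools

**Lemma 1** (Normalized factorization). *Let $\mathrm{sd}(K)=r-1$ and let $\mathcal V\subseteq K$ be finite. There are matrices $A_y\in\mathbb S^r_+$ for $y\in\mathcal V$, and $B_\ell\in\mathbb S^r_+$ for each affine function $\ell\ge0$ on $K$, such that $\ell\mapsto B_\ell$ is Borel and*
$$\ell(y)=\operatorname{tr}(A_yB_\ell),\qquad \|A_y\|\le r,\qquad \operatorname{tr}B_\ell\le\max_{\mathcal V}\ell .$$

*Proof.* The factorization is that of [6]. It follows from SDP duality on the smallest face containing the slice, with one extra diagonal entry for the constant $\inf_K\ell$.

Restrict to the range of $\sum_yA_y$ and take a convex combination $A_*$ of the $A_y$ with maximal determinant. A congruence makes $A_*=I$. First-order optimality gives $\operatorname{tr}A_y\le r$, and $\operatorname{tr}B_\ell=\operatorname{tr}(A_*B_\ell)\le\max_{\mathcal V}\ell$. The admissible $B_\ell$ of least norm is a semialgebraic, hence Borel, function of $\ell$. ∎

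For a random symmetric matrix $H$ of order $r$, put $\|H\|_{L_q}=(r^{-1}\mathbb E\operatorname{tr}(H^2)^{q/2})^{1/q}$. Let $q\ge4$ be even, and suppose that $\mathbb E\operatorname{tr}(H_{x_1}\cdots H_{x_q})=0$ whenever the indices are distinct. Pisier's inequality [15] states that
$$\Big\|\sum_xH_x\Big\|_{L_q}\le C_q\Big\|\sum_xH_x^2\Big\|_{L_{q/2}}^{1/2}.\tag{1}$$

### B. Square roots of marginals

Let $\mu$ be the uniform probability on the unit ball of $\mathbb R^{k\times D}$, with $D\ge2$. For a unit vector $u_x\in\mathbb R^D$ and $a\sim\mu$, the vector $au_x$ has density $\varrho(s)=c(1-|s|^2)_+^{k(D-1)/2}$. For a bounded function $B$ with values in $\mathbb S^r_+$, define
$$\mathcal M_xB(s)=\varrho(s)\,\mathbb E[B(a)\mid au_x=s]$$
by integration over the fibre. Put $\|B\|_1=\int\operatorname{tr}B\,d\mu$ and $\|B\|_\infty=\sup\operatorname{tr}B$.

Call unit vectors *$(q,R)$-separated* if each lies at distance at least $1/R$ from the span of any $q-1$ others.

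**Lemma 2** (Stability of marginals). *Fix integers $k,D,l$ and an even $q\ge4$. Let $R\ge2$, $N=R^l$, and let $(u_x)$ be at most $N$ vectors that are $(q,R)$-separated. For every $B$ as above, $\lambda\ge1$ and $|v|\le N^{-3}$,*
$$\sum_x\int\Big|\sqrt{\mathcal M_xB(s+v)}-\sqrt{\mathcal M_xB(s)}\Big|^2ds\le CR^{k+2}\mathcal E,$$
*where $\mathcal E=\lambda\big(\|B\|_1+r\lambda^{-q/2}\|B\|_\infty\big)$.*

*Proof.* Write $M_x=\mathcal M_xB$ and $F_x=\sqrt{M_x}$. Let $\omega(\rho)$ be the supremum of the left side over $|v|\le\rho$. The triangle inequality gives $\omega\le4N\|B\|_1$ and $\omega(t\rho)\le(1+t)^2\omega(\rho)$. We prove that
$$\omega(\rho/R^2)\le \frac CR\,\omega(\rho)+CR^{k+2}\mathcal E\qquad(0<\rho\le1/N).\tag{2}$$
Applying (2) $l$ times, starting from $\rho=1/N$, proves the lemma. Fix $\rho$ and $|v|\le\rho/R^2$.

*1) Test matrices.* Put $\Delta=F_x(s+v)-F_x(s)$ and $E=F_x(s+v)+F_x(s)$, and define
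$$Y_x(s)=2\int_0^\infty e^{-tE}\Delta e^{-tE}\,dt .$$
Since $-E\preceq\Delta\preceq E$, the integral converges, $\|Y_x\|\le1$, and $EY_x+Y_xE=2\Delta$. Also $M_x(s+v)-M_x(s)=(E\Delta+\Delta E)/2$. The quantity to be bounded is therefore
$$\sum_x\int|\Delta|^2=\sum_x\int\operatorname{tr}(M_xY'_x),\qquad Y'_x(s)=Y_x(s-v)-Y_x(s).\tag{3}$$

In an eigenbasis of $E$ one sees that $|EY_x|\le2|\Delta|$. As $F_x(s)=(E-\Delta)/2$, every $y\in\mathbb R^k$ satisfies
$$|F_x(s+y)Y_x(s)|\le|\Delta_y|+\tfrac32|\Delta|,\qquad \Delta_y=F_x(s+y)-F_x(s).$$
Using $M_x(s+y)-M_x(s)=F_x(s+y)\Delta_y+\Delta_yF_x(s)$ and Cauchy–Schwarz, we obtain
$$\sum_x\int\operatorname{tr}\big(M_x(s+y)Y_x(s)^2\big)ds\le C(1+|y|/\rho)^2\omega(\rho),\tag{4}$$
$$\sum_x\int\big|\operatorname{tr}\big((M_x(s+y)-M_x(s))Y_x(s)\big)\big|ds\le C(1+|y|/\rho)^2\omega(\rho).\tag{5}$$

*2) Low frequencies.* Dilate a fixed real even Schwartz function to obtain $\kappa$, whose Fourier transform equals $1$ on the ball of radius $R/\rho$. Write $H^\sharp=H-\kappa*H$.

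We have $\kappa*Y'_x=\psi*Y_x$, where $\psi=\kappa(\cdot-v)-\kappa$ satisfies
$$\int\psi=0,\qquad\int|\psi(y)|(1+|y|/\rho)^2dy\le C/R .$$
By (5), this part of $Y'_x$ contributes at most $C\omega(\rho)/R$ to (3). With $Z_x=(Y'_x)^\sharp$, the remaining contribution is
$$\int\operatorname{tr}\big(B(a)S(a)\big)d\mu(a),\qquad S(a)=\sum_xZ_x(au_x).\tag{6}$$
Note that $\|Z_x\|\le C$. Operator convexity of the square gives
$$Z_x^2\preceq C(\delta_0+\delta_v+|\psi|)*Y_x^2.\tag{7}$$

*3) Local normalization.* Let $g$ be the probability density on $\mathbb R^k$ proportional to $(1+|s|/\rho)^{-k-3}$. For a centre $a_0\in\mathbb R^{k\times D}$, set
$$U=\Big(I+\sum_x(g*Z_x^2)(a_0u_x)\Big)^{1/2},\qquad W_x(s)=\int_0^\infty e^{-tU}Z_x(s)e^{-tU}dt .$$
Then $I\preceq U\preceq C\sqrt N\,I$, $\|W_x\|\le C$, and $UW_x+W_xU=Z_x$. Thus $\Sigma(a)=\sum_xW_x(au_x)$ satisfies
$$S=U\Sigma+\Sigma U\preceq R^{-1}U^2+R\,\Sigma^2.\tag{8}$$
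For a unit vector $e$, Minkowski's inequality and $\|Ue^{-tU}\|\le\min(C\sqrt N,1/t)$ give
$$\Big(\sum_x\int g(a_0u_x-s)|W_x(s)e|^2ds\Big)^{1/2}\le\int_0^\infty e^{-t}\|Ue^{-tU}\|\,dt\le C\log N.\tag{9}$$

*4) A moment bound.* Fix a radial Schwartz probability density $\Phi$ on $\mathbb R^{k\times D}$ with Fourier support in the unit ball. In this step $a_0$ is fixed and $a=a_0+\rho\zeta$, with $\zeta\sim\Phi$.

For bounded functions $H_x$, the matrices $H_x^\sharp(au_x)$ satisfy the hypothesis of (1). Indeed, given distinct $x_1,\dots,x_q$, choose a unit vector $e$ orthogonal to $u_{x_2},\dots,u_{x_q}$ with $\langle e,u_{x_1}\rangle\ge1/R$. Integrate first along $\zeta+ye^{\mathsf T}$, $y\in\mathbb R^k$. Only the first factor varies. As a function of $au_{x_1}$, the slice of $\Phi$ has Fourier support in the ball of radius $R/\rho$. It is therefore unchanged by convolution with $\kappa$, and its integral against $H_{x_1}^\sharp$ vanishes.

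Put $V_x=W_x^2$ and $\widetilde V_x=|\kappa|*V_x$. In the sums below, the term with index $x$ is evaluated at $au_x$. Since
$$|\kappa(au_x-s)|\le CR^k(1+|\zeta|)^{k+3}g(a_0u_x-s),$$
inequality (9) gives $\|\sum\widetilde V_x\|_{L_q}\le C\Lambda$, where $\Lambda=R^k\log^2N$. Because $0\preceq V_x\preceq CI$, we also have
$$V_x\preceq V_x^\sharp+\widetilde V_x,\qquad (V_x^\sharp)^2\preceq C(V_x+\widetilde V_x).$$
By (1), the number $\beta=\|\sum V_x\|_{L_q}$ obeys $\beta\le C\sqrt{\beta+\Lambda}+C\Lambda$. Hence $\beta\le C\Lambda$.

Each $W_x$ is itself of the form $H_x^\sharp$, being a fixed linear image of $Z_x$. A second application of (1) yields
$$\mathbb E\,\|\Sigma(a_0+\rho\zeta)\|^q\le Cr\Lambda^{q/2}.\tag{10}$$

*5) Averaging over centres.* Now draw $a\sim\mu$ and $\zeta\sim\Phi$ independently, and put $a_0=a-\rho\zeta$. By (8), the integral (6) is at most
$$R^{-1}\mathbb E\operatorname{tr}\big(B(a)U^2\big)+R\,\mathbb E\big[\operatorname{tr}B(a)\,\|\Sigma(a)\|^2\big].$$

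The law of $\zeta u_x$ does not depend on $x$. So (7) gives $\mathbb E_\zeta U^2\preceq I+\sum_x(\nu*Y_x^2)(au_x)$ for a single positive measure $\nu$ with $\int(1+|y|/\rho)^2d\nu\le C$. By (4), the first expectation is at most $\|B\|_1+C\omega(\rho)$.

In the second expectation, the event $|\rho\zeta|>1$ has probability at most $CN^{-2}$. It contributes at most $C\|B\|_1$, since $\|\Sigma\|\le CN$. Otherwise $|a_0|\le2$, and we use
$$\|\Sigma\|^2\le\lambda\Lambda+(\lambda\Lambda)^{1-q/2}\|\Sigma\|^q .$$
The joint density of $(a_0,\zeta)$ is at most $C\Phi(\zeta)$. Integrating (10) over $|a_0|\le2$ bounds the second expectation by $C\Lambda\mathcal E$. Finally $R\Lambda\le CR^{k+2}$, which proves (2). ∎

### C. A polynomial that needs almost all blocks

The Choi–Lam form
$$p(z)=z_1^2z_2^2+z_2^2z_3^2+z_3^2z_1^2+z_4^4-4z_1z_2z_3z_4$$
is nonnegative and is not a sum of squares of polynomials [16]. Fix $j\ge2$ and put $d=j^2$ and $k=4(j+16)$. For $w=(w_1,\dots,w_4)\in(\mathbb R^{j+16})^4=\mathbb R^k$, define
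$$G(w)=p\big(|w_1|^2-1,\dots,|w_4|^2-1\big).$$
This is a nonnegative polynomial of degree $8$. Let $\mathbb D$ be the unit ball of $\mathbb R^k$.

**Lemma 3** (Omitting $j$ of $j^2$ blocks). *For each $C_0$ there is $h_0>0$ with the following property. For every $j$-subset $T$ of $\{1,\dots,d\}$, let $F^T$ map $\mathbb D^d$ into a common Euclidean space of any dimension. Suppose that $|F^T|\le C_0$ and that $F^T(t)$ does not depend on $(t_i)_{i\in T}$. Then*
$$\sup_{t\in\mathbb D^d}\Big|\,\Big|\sum_TF^T(t)\Big|^2-G\Big(\sum_it_i\Big)\Big|\ge h_0.$$

*Proof.* Suppose that the supremum, denoted $h$, can be arbitrarily small. All constants below are uniform in these families.

*1) Fourier transform along fibres.* Take a smooth $\chi$ supported in $\mathbb D$ and positive in its interior. Put $H_T(t)=F^T(t)\prod_i\chi(t_i)$ and $H=\sum_TH_T$. For $\xi=(\xi_1,\dots,\xi_d)$ with $\xi_d=0$, define
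$$\widehat H_T(w,\xi)=\int_{\sum_it_i=w}H_T(t)\,e^{-\mathrm i\sum_i\xi_i\cdot t_i}\,dt_1\cdots dt_{d-1}.$$
Plancherel's theorem gives
$$\int|\widehat H(w,\xi)|^2d\xi=\chi_*(w)\big(G(w)+O(h)\big),\tag{11}$$
where $\chi_*$ is a multiple of the $d$-fold convolution of $\chi^2$. It is continuous, and positive for $|w|<d$.

Let $\delta_T(\xi)$ be the diameter of $\{\xi_i:i\in T\}$. Choose $i\in T$ and parametrize the fibre by $(t_{i'})_{i'\ne i}$. Then $E_T=e^{\mathrm i\xi_i\cdot w}\widehat H_T$ is the Fourier transform of $H_T$ on the fibre, evaluated at $(\xi_{i'}-\xi_i)_{i'\ne i}$.

Differentiating $E_T$ in $w$, or multiplying it by a coordinate of $\xi_{i'}-\xi_i$ with $i'\in T$, differentiates $H_T$ only in variables indexed by $T$. These derivatives fall on $\chi$. Since $E_T$ vanishes for $|w|\ge d$, Plancherel's theorem and the Sobolev embedding in $w$ give
$$\int(1+\delta_T(\xi))^6\,\|E_T(\cdot,\xi)\|_{C^3}^2\,d\xi\le C.\tag{12}$$

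*2) Oscillation in at most $j$ directions.* Given $\xi$, scan the sets $T$ in increasing order of $\delta_T(\xi)$, breaking ties in a fixed order. Keep each set that is disjoint from those already kept. At most $d/j=j$ sets are kept. Call $\xi_{\min T}$ a *centre* for each kept $T$.

Every $T$ meets a kept set of no larger diameter. Hence each $\xi_i$ with $i\in T$ is within $2\delta_T$ of a centre. By (12) and $\widehat H_T=e^{-\mathrm i\xi_i\cdot w}E_T$, there is a function $L(\xi)$ with $\int L^2\le C$ that bounds all derivatives of $\widehat H(\cdot,\xi)$ of order at most $3$ along unit directions orthogonal to the centres.

*3) A smooth square root of $p$.* For $\nu=1,\dots,4$, use Gram–Schmidt to choose an orthogonal matrix $O_\nu(\xi)$ such that the $\nu$-th components of the centres lie in $O_\nu(\mathbb R^j\times\{0\})$. For $|z|\le1/2$, parametrize the sphere $|w_\nu|^2=1+z_\nu$ by
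$$w_\nu=O_\nu(y_\nu,\lambda_\nu\theta_\nu),\qquad \lambda_\nu=(1+z_\nu-|y_\nu|^2)_+^{1/2},$$
where $y_\nu\in\mathbb R^j$, $|y_\nu|\le2$ and $\theta_\nu\in S^{15}$. Since $dw_\nu=\frac12\lambda_\nu^{14}\,dz_\nu\,dy_\nu\,d\theta_\nu$, the measure $\lambda_\nu^{14}dy_\nu\,d\theta_\nu$ on this sphere does not depend on $O_\nu$. Define
$$\Psi(z)=(\lambda_1\lambda_2\lambda_3\lambda_4)^7\,\widehat H(w,\xi)\in L^2(d\xi\,dy\,d\theta).$$
By (11), $|\Psi(z)|^2=\beta(z)(p(z)+O(h))$, where $\beta$ is a fixed continuous function with $\beta(0)>0$.

Changing $z$ moves $w$ only in directions orthogonal to the centres. Each derivative $\partial_{z_\nu}=(2\lambda_\nu)^{-1}\partial_{\lambda_\nu}$ lowers the power of $\lambda_\nu$ by at most two. Thus, for fixed $(\xi,y,\theta)$, the function $\Psi$ is $C^3$ in $z$, including across $\lambda_\nu=0$, with norm at most $CL(\xi)$. Its quadratic Taylor polynomial $\Psi_2$ at $0$ satisfies $|\Psi(z)-\Psi_2(z)|\le C|z|^3$.

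Let $h\to0$, and choose $\gamma\to0$ with $h=o(\gamma^4)$. For every $z$,
$$|\gamma^{-2}\Psi_2(\gamma z)|^2\longrightarrow\beta(0)p(z).$$
The left side is a sum of squares of polynomials of degree at most two. These sums form a closed cone, so $p$ is a sum of squares, a contradiction. ∎

### D. The sampling pattern

Given $\varepsilon\in(0,1)$, fix $j=\lceil216/\varepsilon\rceil$, take $d$ and $k$ as above, and fix
$$l=j(k+2),\qquad q=4j^3,\qquad J=ql,\qquad D=2q^2J.$$
For a large integer $P$, put $R=P^q$ and $N=R^l=P^J$. Let $P_{i,\nu}$, for $1\le i\le d$ and $0\le\nu<J$, be the first $dJ$ primes in $[P,2P]$. Let $n_0$ be their product. For $1\le b\le qJ$, set
$$\tau_{i,b}=\sum_{\nu=0}^{J-1}b^\nu\frac{n_0}{P_{i,\nu}}.$$

Let $\mathcal J$ be the set of sums of eight numbers of the form $e\tau_{i,b}$, with $e$ an integer and $|e|<q$. The pattern is
$$\mathcal I=\mathcal J-\min\mathcal J.$$
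It contains $0$ and has at most $(dD)^8=O(\varepsilon^{-104})$ elements. Moreover $\max\mathcal I<C_1N^d$ for a constant $C_1\ge1$. Given a large $n$, take $P=\lfloor(n/C_1)^{1/(dJ)}\rfloor$. Then $\mathcal I\subseteq\{0,\dots,n-1\}$ and $N^d\le n\le CN^d$.

Define unit vectors of $\mathbb R^D$ by
$$u^{(i)}(f)=(q^2J)^{-1/2}\big(\cos2\pi e\tau_{i,b}f,\ \sin2\pi e\tau_{i,b}f\big)_{0\le e<q,\ 1\le b\le qJ}.$$

**Lemma 4** (Product structure). *For large $P$ there are $(q,R)$-separated families $(u_{x_i})_{x_i\in X_i}$, for $1\le i\le d$, with $cN\le\#X_i\le N$, such that every $x\in\prod_iX_i$ has a frequency $f_x$ satisfying $u^{(i)}(f_x)=u_{x_i}$ for all $i$.*

*Proof.* Let $X_i$ be the part of the grid $\prod_\nu P_{i,\nu}^{-1}\mathbb Z$ inside $[0,\gamma]^J$, where $\gamma^{-1}=4J(qJ)^J$. On $X_i$, the forms $\vartheta_b(x_i)=\sum_\nu b^\nu x_{i,\nu}$ take values in $[0,1/4]$.

The Chinese remainder theorem gives $f_x\in n_0^{-1}\mathbb Z$ with $f_xn_0/P_{i,\nu}\equiv x_{i,\nu}\pmod 1$ for all $i,\nu$. Then $\tau_{i,b}f_x\equiv\vartheta_b(x_i)$, so $u^{(i)}(f_x)$ depends only on $x_i$. Call it $u_{x_i}$.

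Any $J$ of the forms have an invertible Vandermonde matrix. Two distinct points of $X_i$ therefore differ by at least $c/P$ under all but at most $J-1$ forms. Given one point and $q-1$ others, some $\vartheta_b$ separates it from each of the others by $c/P$.

Take the Lagrange polynomial in $e^{2\pi\mathrm i\vartheta_b}$ that equals $1$ at this point and $0$ at the others. Its real part is a linear functional of $u_{x_i}$ with norm $O(P^{q-1})\le R$. This proves separation. ∎

### E. The lower bound

Let $\mathcal V$ be the set of atoms $(e^{2\pi\mathrm i\tau f_x})_{\tau\in\mathcal J}$, for $x\in\prod_iX_i$. Here coordinates are indexed by $\mathcal J$, since translating a pattern only changes the phases of its atoms. There are at most $N^d\le n$ of them.

**Theorem 5** (Nearly full dimension from boundedly many samples). *Let $\varepsilon\in(0,1)$ and let $n$ be sufficiently large in terms of $\varepsilon$. The pattern $\mathcal I\subseteq\{0,\dots,n-1\}$ has $O(\varepsilon^{-104})$ elements, and every convex set $K$ with*
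$$\mathcal V\subseteq K\subseteq(1+n^{-\varepsilon})\,\mathbb B_{\mathcal I}$$
*satisfies $\mathrm{sd}(K)\ge n^{1-\varepsilon}$. In particular, $n^{1-\varepsilon}\le\mathrm{sd}(\mathbb B_{\mathcal I})\le2n+2$.*

*Proof.* Put
$$\sigma=N^{-3},\qquad \eta=N^{-1+3/j},\qquad \delta=n^{-\varepsilon}=o(\sigma^8).$$
Suppose that $r=\mathrm{sd}(K)+1\le N^{d-17j}$. We derive a contradiction for large $n$. This suffices, because $n\le CN^d$ and $17/j<\varepsilon$.

Apply Lemma 3 with $C_0=4^d(1+\max_{|w|\le d+1}G)^{1/2}$ to obtain $h_0$. Fix $h\in(0,1)$ such that $G$ changes by at most $h_0/2$ over distances at most $(d+1)h$ in the ball $|w|\le d+1$. Fix a finite $h$-net $\mathcal N\subset\mathbb D$ containing $0$. None of these choices depends on $n$.

*1) Valid inequalities.* For $a_1,\dots,a_d$ in the unit ball of $\mathbb R^{k\times D}$, let
$$Q_a(f)=\sigma^8G\Big(\sigma^{-1}\sum_ia_iu^{(i)}(f)\Big).$$
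This trigonometric polynomial has spectrum in $\mathcal J$, and $0\le Q_a\le C_2$ for a constant $C_2$. Write $C_2-Q_a(f)=\sum_\tau\alpha_\tau e^{2\pi\mathrm i\tau f}$. Since $|C_2-Q_a|\le C_2$, the affine function
$$y\mapsto C_2(1+\delta)-\operatorname{Re}\sum_\tau\alpha_\tau y_\tau$$
is nonnegative on $K$. Lemma 1 gives positive semidefinite matrices with $\|A_x\|\le r$, $\operatorname{tr}B(a)\le C$ and
$$\operatorname{tr}\big(A_xB(a)\big)=\sigma^8G\Big(\sigma^{-1}\sum_ia_iu_{x_i}\Big)+C_2\delta.\tag{13}$$

*2) One square root.* Apply Lemma 2 with $\lambda=N^{1/j}$, noting that $R^{k+2}=N^{1/j}$ and $\lambda^{-q/2}=N^{-2d}$. For large $n$, every $|v|\le\sigma$, and every function $B'$ of one block whose order is at most $(\#\mathcal N)^dr$, we get
$$\mathbb E_{x_i}\int\Big|\sqrt{\mathcal M_{x_i}B'(s+v)}-\sqrt{\mathcal M_{x_i}B'(s)}\Big|^2ds\le\eta\big(\|B'\|_1+N^{-d}\|B'\|_\infty\big).\tag{14}$$

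For $t\in\mathcal N$, put $L_t=\sqrt{\mathcal M_{x_i}B'(s+\sigma t)}$. Form the block row
$$\mathbf L=\big[L_0,\ \big(\eta^{-1/2}(L_t-L_0)\big)_{t\ne0}\big],\qquad \mathcal G_iB'(x_i,s)=\mathbf L^{\mathsf T}\mathbf L\succeq0 .$$
In the standard basis of $\mathbb R^{\mathcal N}$, let $c_0=e_0$, and let $c_t=e_0+\sqrt\eta\,e_t$ for $t\ne0$. Then
$$(c_t\otimes I)^{\mathsf T}\,\mathcal G_iB'(x_i,s)\,(c_t\otimes I)=\mathcal M_{x_i}B'(s+\sigma t).\tag{15}$$
The matrix $\mathcal G_iB'$ vanishes for $|s|>2$, and its trace is at most $C\eta^{-1}\|B'\|_\infty$. By (14),
$$\mathbb E_{x_i}\int\operatorname{tr}\mathcal G_iB'\,ds\le C\big(\|B'\|_1+N^{-d}\|B'\|_\infty\big).\tag{16}$$

*3) Iteration.* Starting from $B$, apply $\mathcal G_1,\dots,\mathcal G_d$ in turn. At step $i$ all variables except $a_i$ are held fixed, and $a_i$ is replaced by $(x_i,s_i)$. The input of this step does not depend on $x_i$, so (16) applies.

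All traces are at most $C\eta^{-d}\le CN^d$. Integrating (16) over the remaining variables at each step shows that the final matrix $\Gamma(x,s)\succeq0$ satisfies
$$\mathbb E_x\int\operatorname{tr}\Gamma(x,s)\,ds\le C.\tag{17}$$
Marginals commute with multiplication by fixed matrices. For $t\in\mathcal N^d$ and $c_t=c_{t_d}\otimes\cdots\otimes c_{t_1}$, repeated use of (15) therefore gives
$$(c_t\otimes I)^{\mathsf T}\Gamma(x,s)(c_t\otimes I)=\big(\mathcal M_{x_1}\cdots\mathcal M_{x_d}B\big)(s+\sigma t).\tag{18}$$

The set of $s$ with all $|s_i|\le1/2$ and $|\sum_is_i|\le h\sigma$ has volume at least $c\sigma^k$. By (17), we can fix $x$ and such an $s$ with $\operatorname{tr}\Gamma(x,s)\le C\sigma^{-k}$.

*4) The contradiction.* On $\mathcal N^d$ define
$$F(t)=\sigma^{-4}\prod_i\varrho(s_i)^{-1/2}\ \Gamma(x,s)^{1/2}\big(c_t\otimes A_x^{1/2}\big).$$
Since $\varrho(s_i+\sigma t_i)/\varrho(s_i)=1+O(\sigma)$, equations (13) and (18) give
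$$|F(t)|^2=G\Big(\sum_it_i+\sigma^{-1}\sum_is_i\Big)+o(1).\tag{19}$$

Expand the tensor product $c_t$ to write $F=\sum_SF_S$, where $S\subseteq\{1,\dots,d\}$ lists the factors that contribute $\sqrt\eta\,e_{t_i}$. Each $F_S$ depends only on $(t_i)_{i\in S}$, and
$$|F_S(t)|^2\le Cr\sigma^{-k-8}\eta^{\#S}.$$
If $\#S>d-j$, the exponent of $N$ on the right is at most
$$(j^2-17j)+(12j+216)-(j^2-4j+3)=213-j<0 .$$
Deleting these terms changes (19) by $o(1)$.

Each $F_S$ vanishes when $t_i=0$ for some $i\in S$. Inclusion–exclusion then gives
$$F_S(t)=\sum_{S'\subseteq S}(-1)^{\#(S\setminus S')}F(t_{S'},0),$$
so $|F_S|\le2^d\max|F|$. Assign each $S$ with $\#S\le d-j$ to a $j$-set $T$ disjoint from it. Let $F^T$ be the sum of the terms assigned to $T$. By (19), $|F^T|\le C_0$ for large $n$.

Extend these functions to $\mathbb D^d$ by rounding each $t_i$ to $\mathcal N$. Each $F^T$ is still independent of $(t_i)_{i\in T}$. By (19) and the choice of $h$, the function $|\sum_TF^T|^2$ approximates $G(\sum_it_i)$ within $h_0/2+o(1)$. This contradicts Lemma 3. ∎

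## IV. Tightness of the lower bound

The exponent in Theorem 5 cannot exceed $1$, by the Toeplitz representation.

Polynomially small error is also necessary. The unit sphere of a norm on $\mathbb C^m$ has a $\delta/2$-net of $(C/\delta)^{2m}$ points. Its convex hull, suitably scaled, approximates the ball within a factor $1+\delta$. For fixed $m$, error $n^{-o(1)}$ is thus achievable in dimension $n^{o(1)}$.

The number of samples must also exceed three. The next construction combines repeated doubling, as in [5], with the angular inequalities for cycles of [19].

**Proposition 6** (Three samples). *If $\mathcal I\subseteq\{0,\dots,n-1\}$ has three elements, then $\mathbb B_{\mathcal I}$ has an exact representation by $O(\log n)$ Hermitian blocks of order $3$.*

*Proof.* Let $a$ be a primitive integer vector orthogonal to $(1,1,1)$ and to the vector of sampling times. Its entries are nonzero and smaller than $n$ in absolute value. The atoms are exactly the unimodular triples $w$ with $w^a:=\prod_\nu w_\nu^{a_\nu}=1$, because both sets are connected subgroups with the same tangent space.

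Binary expansion builds $a$ from the three vectors $\operatorname{sign}(a_\nu)e_\nu$ by $O(\log n)$ additions $\gamma=\alpha+\beta$. Introduce a complex variable $Y_\alpha$ for each vector used. Set $Y_a=1$, and set $Y_{e_\nu}=y_\nu$ or $Y_{-e_\nu}=\overline{y_\nu}$ as appropriate. For each addition, impose
$$\begin{bmatrix}1&Y_\alpha&Y_\gamma\\ \overline{Y_\alpha}&1&Y_\beta\\ \overline{Y_\gamma}&\overline{Y_\beta}&1\end{bmatrix}\succeq0.$$
Every atom is feasible, with $Y_\alpha=w^\alpha$.

Conversely, let $y$ be feasible. Any real linear functional has the form $\sum_\nu c_\nu\operatorname{Re}(e^{\mathrm i\theta_\nu}y_\nu)$ with $c_\nu\ge0$. Put
$$\vartheta_\alpha=\arccos\operatorname{Re}(e^{\mathrm i\alpha\cdot\theta}Y_\alpha),\qquad \vartheta_\nu=\arccos\operatorname{Re}(e^{\mathrm i\theta_\nu}y_\nu).$$
After a diagonal unitary conjugation, the real part of each block is the Gram matrix of three unit vectors with mutual angles $\vartheta_\alpha,\vartheta_\beta,\vartheta_\gamma$. Hence $\vartheta_\gamma\le\vartheta_\alpha+\vartheta_\beta$, and by induction $\vartheta_a\le\sum_\nu|a_\nu|\vartheta_\nu$.

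Now $\vartheta_a$ is the distance from $a\cdot\theta$ to $2\pi\mathbb Z$. So there is $x$ with $|x_\nu|\le\vartheta_\nu$ and $a\cdot x\equiv a\cdot\theta\pmod{2\pi}$. At the atom $w_\nu=e^{\mathrm i(x_\nu-\theta_\nu)}$, the functional equals $\sum c_\nu\cos x_\nu$. This is at least $\sum c_\nu\cos\vartheta_\nu$, its value at $y$. By separation, $y\in\mathbb B_{\mathcal I}$. ∎

We do not determine the smallest $m$ at which a polynomial lower bound begins.

## V. Applications

### A. Multirate sampling and positive sources

Discarding samples projects one atomic ball onto another. Every pattern containing $\mathcal I$ therefore inherits the bound of Theorem 5. In particular, take one uniform sampler of period $\tau$ for each nonzero $\tau\in\mathcal I$, all starting at time $0$.

**Corollary 7.** *Fix $\varepsilon\in(0,1)$ and $L\ge2$. For all large $n$ there is a system of $O(\varepsilon^{-104})$ synchronous uniform samplers, each taking $L$ samples on a common grid of at most $Ln$ points, whose atomic ball has semidefinite extension complexity at least $n^{1-\varepsilon}$.*

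Restricting to positive amplitudes does not remove the obstruction. The convex hull of the curve $f\mapsto(e^{2\pi\mathrm i\tau f})_{\tau\in\mathcal J}$ lies between $\mathcal V$ and $\mathbb B_{\mathcal I}$. By conjugate symmetry, it is affinely isomorphic to the hull of the atoms $b(f,0)$ for the pattern $\mathcal J\cap\{0,\dots,n-1\}$. That hull also requires dimension $n^{1-\varepsilon}$.

### B. Polytopes of fixed dimension

Taking $K=\operatorname{conv}\mathcal V$ in Theorem 5 gives the following.

**Corollary 8.** *For every $\varepsilon\in(0,1)$ and all large $n$, there is an explicit polytope of dimension $O(\varepsilon^{-104})$, with at most $n$ vertices, whose semidefinite extension complexity is at least $n^{1-\varepsilon}$. The same bound therefore holds for its linear extension complexity.*

This raises the fixed-dimensional exponents $1/4$ and $1/2$ of [11]–[13] arbitrarily close to the trivial upper limit $1$, provided that the fixed dimension is large enough.
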